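# On Detecting Gains in Precision of Path Abstraction Expressions

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning-based extractors generalize labeled paths to *path abstraction expressions* (PAEs), which are concatenations of symbols and starred symbols, and then tighten them to regain precision. This paper asks whether one can tell that a tightening has gained anything. We show that deciding whether a known inclusion between two PAEs is strict is NP-complete, already over two symbols. Equivalence of PAEs is therefore coNP-complete. Unless P = NP, this refutes the polynomial time bound stated by Martens, Neven and Schwentick. The difficulty is confined to long alternations of two symbols. When such alternations have at most $h$ runs, equivalence can be tested, and a PAE with an inclusion-minimal language can be learned from positive examples, in time $h^{O(h)}$ times a polynomial.

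## 1 Introduction

An attribute of an entity in a Web page can be located by the string of tags on its path in the DOM tree. Yang, Mukherjee and Ramakrishnan [11] model extraction as learning a PAE from a few such strings. Every path accepted by the PAE is then extracted, so among the PAEs that accept the examples, a smaller language means fewer potential false positives. Their learner accordingly starts from a general expression and shrinks it until no starred symbol can be deleted or unstarred. They call the result *nonredundant*.

### 1.1 Issues in Comparing the Precision of Extraction Expressions

A nonredundant PAE may still be improvable. Let $a$ and $b$ stand for the tags *div* and *span*, and let $a^+$ abbreviate $aa^*$. Suppose the labeled paths are $aa$ and $aabbabbaabb$. Both

$$E_1=a^*b^*a\,b^*a^+b^* \qquad\text{and}\qquad E_2=a^+b^*a\,b^*a^*b^*$$

are nonredundant for these examples. They differ in the position of one unstarred $a$. Every path accepted by $E_2$ is accepted by $E_1$, and only $E_1$ accepts $baa$. So moving the $a$ gains precision.

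Now put $b^*$ in front of both expressions. The same move then gains nothing, because the two new expressions accept exactly the same paths (see Theorem 3).

This suggests a basic question about any learner that works by refinement. *Given a refinement that is guaranteed to extract nothing new, can we tell whether it has eliminated anything?* We answer this question. We also give a condition under which a learner can efficiently reach an expression that admits no further gain.

### 1.2 Summary of Results

1. We measure a string or a PAE by its *alternation*, the largest number of runs in a stretch that uses only two symbols. For alternation at most $h$ and input size $n$, a gain in precision can be detected in time $h^{O(h)}n^{O(1)}$ (Theorem 1).
2. From examples of alternation at most $h$ we learn, within the same bound, a *most precise* PAE: no PAE that accepts the examples has a strictly smaller language (Theorem 2). The alphabet and the number of examples are unrestricted.
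3. Equivalence of PAEs is not local. No set of sound rewriting rules, each spanning a bounded number of blocks of equal symbols, derives all equivalences (Theorem 3).
4. Our main result is that detecting a gain in precision is NP-complete over a binary alphabet, even between two nonredundant PAEs for the same example. Hence equivalence of PAEs is coNP-complete (Theorem 4).

PAEs are the class RE$(a,a^*)$ of Martens, Neven and Schwentick [6, 7], who proved that inclusion is coNP-complete and stated that equivalence is decidable in polynomial time. By Theorem 4 the latter statement is false unless P = NP.

Section 2 gives the definitions and Section 3 the results. Section 4 discusses earlier work and Section 5 concludes. The hardness proof is in Appendix A.

## 2 Problem Formalization

We write $[i,j]$ for an interval of integers. A *run* of a string is a maximal substring of equal symbols.

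**Definition 1 (Path Abstraction Expression [11])** *A PAE is a concatenation of factors of the form $c$ or $c^*$, where $c$ is a symbol. Its language is denoted by $\mathcal L(E)$. It covers a set $S$ of strings if $S\subseteq\mathcal L(E)$. A cover is nonredundant if deleting or unstarring any one starred factor yields a PAE that does not cover $S$.*

We allow the empty concatenation. The notations $c^+$ and $U^k$ are abbreviations, which are written out when sizes are measured. Two PAEs are *equivalent* if their languages are equal.

**Definition 2 (Most Precise Cover)** *A cover $E$ of $S$ is most precise if no cover $F$ of $S$ satisfies $\mathcal L(F)\subsetneq\mathcal L(E)$.*

For instance, $E_1$ above is nonredundant but not most precise.

**Definition 3 (Block, Shape, Profile)** *A block of a PAE is a maximal group of consecutive factors with the same symbol. Its range is the set of lengths that it accepts, either $\{m\}$ with $m\ge1$ or $[m,\infty)$ with $m\ge0$. It is optional if its range contains $0$. If the blocks have symbols $c_1,\dots,c_t$ and ranges $J_1,\dots,J_t$, the shape of the PAE is $c_1\cdots c_t$. Its profile is the shape together with the sets $J_i\setminus\{0\}$.*

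The profile thus forgets only the difference between $c^*$ and $c^+$. A *parse* of a string writes it as $c_1^{x_1}\cdots c_t^{x_t}$ with $x_i\in J_i$. The string is *full* if all $x_i$ are positive.

**Definition 4 (Joint, Segment, Alternation)** *Block $i$ is a joint if $i\in\{1,t\}$ or $c_{i-1}\ne c_{i+1}$. A segment consists of two consecutive joints and the blocks between them. The alternation of a string is the largest number of runs in a substring with at most two distinct symbols. The alternation of a PAE is that of its shape.*

For instance, the shape $ababcbc$ has the segments $abab$ and $bcbc$, which share a joint. Each segment alternates between two symbols, and the blocks immediately outside it carry neither of them.

We study three problems.

**Problem 1 (Precision Gain)** *Given PAEs $E$ and $F$ with the promise that $\mathcal L(F)\subseteq\mathcal L(E)$, is the inclusion strict?*

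**Problem 2 (Equivalence)** *Given PAEs $E$ and $F$, is $\mathcal L(F)=\mathcal L(E)$?*

**Problem 3 (Most Precise PAE)** *Given a finite nonempty set $S$ of strings, find a most precise cover of $S$.*

The promise in Problem 1 separates our question from the known difficulty of testing inclusion. An algorithm for Problem 2 also solves Problem 1.

## 3 Computational Aspects of Comparing PAEs

Below, $n$ denotes the input size in running times, and $h\ge2$.

### 3.1 Comparing PAEs of Bounded Alternation

**Lemma 1** *Let $\mathcal L(F)\subseteq\mathcal L(E)$. Then the shape of $F$ is a subsequence of the shape of $E$. If the shapes are equal, then $J_i^F\setminus\{0\}\subseteq J_i^E$ for every block $i$, and $J_i^F\subseteq J_i^E$ for every joint $i$. In particular, equivalent PAEs have the same profile and the same ranges at joints.*

*Proof.* In a parse, each run uses at least one block and no block contributes to two runs. Applied to the full strings of $F$, this proves the first two claims.

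Let joint $i$ be optional in $F$. Deleting run $i$ from a full string of $F$ leaves $t-1$ runs. A parse of this string by $E$ has exactly one empty block, say $j$. So deleting position $i$ or position $j$ from the shape gives the same string. Since adjacent symbols of a shape differ, $i=j$. Thus block $i$ is optional in $E$. $\square$

**Lemma 2** *Let $E$ and $F$ have the same shape and the same ranges at joints. Then $\mathcal L(F)\subseteq\mathcal L(E)$ iff $\mathcal L(F_r)\subseteq\mathcal L(E_r)$ for all corresponding segments $F_r$ and $E_r$.*

*Proof.* For sufficiency, replace the segments one at a time. They overlap only in joints, where the expressions agree.

For necessity, let segment $r$ use the symbols $a$ and $b$, and call all other symbols *foreign*. Take a nonempty $y\in\mathcal L(F_r)$. Extend it to a string of $\mathcal L(F)$ by giving each block outside the segment a positive length. This string has as many foreign runs as the shape has foreign blocks, so a parse by $E$ matches them one to one, in order. The blocks adjacent to the segment, where they exist, are foreign. Hence $E_r$ matches exactly $y$.

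If $\varepsilon\in\mathcal L(F_r)$, then both $a$ and $b$ belong to $\mathcal L(F_r)$, and hence to $\mathcal L(E_r)$. So $E_r$ has no unstarred factor and accepts $\varepsilon$. $\square$

**Lemma 3** *Let $E$ and $F$ have at most $h$ blocks and at most $n$ factors each. Then $\mathcal L(F)\subseteq\mathcal L(E)$ can be tested in time $h^{O(h)}n^{O(1)}$. If the inclusion fails, some string of length at most $h(n+1)$ witnesses this.*

*Proof.* In a parse, a run is produced by the blocks of its symbol within some interval of blocks. Its length can be changed to any positive member of the sum of their ranges. The two expressions have $O(h^2)$ such sums, each of the form $\{m\}$ or $[m,\infty)$ with $m\le n$.

These sums divide the positive integers into $O(h^2)$ classes, each with a representative at most $n+1$. Replacing a run length by its representative preserves membership and nonmembership in both languages. The run symbols of a string in $\mathcal L(F)$ form a subsequence of the shape of $F$. So it suffices to test $2^h\cdot O(h^2)^h$ strings, each of length at most $h(n+1)$. $\square$

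**Theorem 1** *For PAEs of alternation at most $h$, equivalence and precision gain are decidable in time $h^{O(h)}n^{O(1)}$.*

*Proof.* If the shapes or the ranges at joints differ, the expressions are inequivalent by Lemma 1. Otherwise Lemma 2 reduces the question to segments. These have at most $h$ blocks, so Lemma 3 applies. $\square$

### 3.2 Learning Most Precise PAEs

The algorithm *PrecisePAE* fixes the shape first, then the profile, then the joints, and finally the segments. A *variant* of a segment is obtained by changing some of its optional non-joint blocks, possibly none, from $c^*$ to $c^+$.

```
Algorithm PrecisePAE(S)
input   S : a finite nonempty set of strings
output  E : a most precise cover of S
begin
1. E = the concatenation of the strings in S, with every symbol starred
2. while E still covers S after deleting some factor do delete it
3. for each block of E in turn do
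      among the ranges other than [1,∞) with which E covers S,
      give the block an inclusion-minimal one
4. for each optional joint of E in turn do
      change its range to [1,∞) if E then still covers S
5. for each segment of E in turn do
      among its variants with which E covers S,
      substitute one whose own language is inclusion-minimal
6. return E
end
```

For illustration, take $S=\{ab,\ bab,\ aabbaabbaa\}$. Lines 1–4 produce $a^*b^*a^*b^*a^*$, which is a single segment. Its variant $a^*b^+a^*b^*a^*$ covers $S$, and no further block of that variant can be made mandatory. Nevertheless $a^*b^*a^+b^+a^*$ covers $S$ with a strictly smaller language. This is why Line 5 compares whole segments.

**Theorem 2** *PrecisePAE returns a most precise cover of $S$. If all strings in $S$ have alternation at most $h$, it runs in time $h^{O(h)}n^{O(1)}$.*

*Proof.* The output $E$ covers $S$. Let $F$ be a cover with $\mathcal L(F)\subseteq\mathcal L(E)$. We show that the languages are equal.

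*Shape.* The shape of $F$, with all symbols starred, covers $S$. By Lemma 1 it is a subsequence of the shape of $E$. By Line 2 it cannot be a proper one.

*Profile.* Obtain $\hat E$ and $\hat F$ by replacing every range $[1,\infty)$ with $[0,\infty)$. Then $\hat E$ is the expression after Line 3. By Lemma 1, each range of $\hat F$ is contained in the corresponding range of $\hat E$. Ranges only shrink during the algorithm, so the $i$-th range of $\hat F$ was an admissible choice when block $i$ was treated. By minimality, $\hat E$ and $\hat F$ have the same ranges.

*Joints.* By the preceding step and Lemma 1, throughout Line 4 every current range contains the corresponding range of $F$. So the test in Line 4 succeeds at every joint whose range in $F$ is $[1,\infty)$. Hence $E$ and $F$ agree at all joints.

*Segments.* Lemma 2 now gives $\mathcal L(F_r)\subseteq\mathcal L(E_r)$ for all $r$. When segment $r$ was treated, one of its variants had the ranges of $F_r$. Substituting this variant gave an expression containing $\mathcal L(F)$, again by Lemma 2, so it was admissible. Minimality yields $\mathcal L(F_r)=\mathcal L(E_r)$ for all $r$. Therefore $\mathcal L(F)=\mathcal L(E)$.

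Lines 1–4 take polynomial time, since the minimum of an admissible range is at most the length of a shortest example. After Line 2 every segment has at most $h+1$ blocks. Indeed, the part of an example matched by a segment has at most $h$ runs. It is therefore matched by any $h+1$ consecutive starred blocks of the segment, and a further block would have been deleted. Line 5 thus compares at most $2^h$ variants per segment, using Lemma 3. $\square$

### 3.3 Comparing PAEs by Local Rewriting

Inside a long segment one might hope to replace exhaustive search by rewriting to a normal form. A *rule of width $d$* is a pair of equivalent PAEs with at most $d$ blocks each. Applying it replaces an occurrence of either PAE, as a sequence of consecutive factors, by the other. Each width admits infinitely many rules, since blocks can be arbitrarily long.

**Theorem 3** *For every $m\ge1$ the PAEs*

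$$A_m=b^*a^*b^*(ab^*)^m a^+b^*\qquad\text{and}\qquad B_m=b^*a^+b^*(ab^*)^m a^*b^*$$

*are equivalent, but rules of width $2m+2$ cannot transform one into the other.*

*Proof.* Let $Z$ be the set of strings of $b^*a^*b^*(ab^*)^ma^*b^*$ with at least $m+1$ occurrences of $a$. Clearly $\mathcal L(A_m)\subseteq Z$. Conversely, parse a string of $Z$. If the last $a^*$ is nonempty, the string is in $\mathcal L(A_m)$. Otherwise the first $a^*$ is nonempty. The string is then accepted by $b^*a^*(ab^*)^{m+1}$, and hence again by $A_m$. So $\mathcal L(A_m)=Z$. Since $Z$ is closed under reversal and $\mathcal L(B_m)$ is the reversal of $\mathcal L(A_m)$, the two are equivalent.

Every equivalent PAE has the same profile by Lemma 1. Its shortest string is $a^{m+1}$, so it has exactly $m+1$ unstarred factors, all equal to $a$. Blocks $4,6,\dots,2m+2$ have range $\{1\}$ and account for $m$ of them. The remaining one lies in block $2$ or block $2m+4$.

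The two sides of a rule have the same shape. So a rule of width $2m+2$ leaves at least one of blocks $2$ and $2m+4$ untouched, and it cannot change which of them holds the remaining factor. That block is $2m+4$ in $A_m$ and $2$ in $B_m$. $\square$

In particular, the monoid of PAE languages over two symbols is not finitely presented.

### 3.4 Detecting a Gain in Precision

Theorem 3 leaves room for an efficient test of some nonlocal kind. The main theorem excludes this unless P = NP.

**Theorem 4** *The precision gain problem is NP-complete and the equivalence problem is coNP-complete. Hardness holds over the alphabet $\{a,b\}$, for pairs that satisfy $\mathcal L(F)\subseteq\mathcal L(E)$, have the same profile, and are both nonredundant covers of the same single string.*

*Proof.* See Appendix A. $\square$

The two expressions in the reduction share a long pattern and differ only in the part before it. The smaller expression sometimes cannot begin the pattern at the position used by the larger one. In that case it can begin the pattern anywhere in a window on either side of that position. The expressions turn out to be equivalent exactly when the pattern occurs in every window of every string. We design the pattern so that a window without an occurrence encodes a clique.

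**Corollary 1** *Unless P = NP, no polynomial time computable function on PAEs over $\{a,b\}$ takes equal values exactly on equivalent expressions.*

## 4 Related Work

**Learning Extraction Expressions** Yang, Mukherjee and Ramakrishnan [11] introduced PAEs for data extraction. They gave a polynomial time learner for nonredundant PAEs and proved that consistency with positive and negative examples is NP-complete. They did not consider refinements beyond deleting and unstarring. Our problems involve no negative examples. Our lower bound also applies to any syntax containing PAEs, such as the union-free expressions of [3].

**Decision Problems for Simple Expressions** The closest work is that of Martens, Neven and Schwentick [6, 7]. Describing an expression by its blocks and ranges is their *sequence normal form*. The upper bounds in Theorem 4 also follow from their coNP bound for inclusion.

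As we understand it, their equivalence test compares sequence normal forms after exhaustively applying an exchange rule on a fixed number of adjacent blocks. Theorem 3 shows unconditionally that no test of this kind is complete. Theorem 4 contradicts the polynomial bound itself unless P = NP, whatever the test. We have not traced the discrepancy to a particular step of their proof. Our arguments do not use their results, and do not bear on their theorems about inclusion and intersection.

Equivalence is known to be hard for partially ordered automata [5]. There inclusion reduces to equivalence by taking a union, an operation that PAEs lack.

**Descriptive Generalization** Most precise covers are the PAE version of Angluin's descriptive patterns [1]. *PrecisePAE* follows Shinohara's plan of refining a general hypothesis position by position [10]. That plan relies on inclusion between comparable hypotheses being syntactic [9], which fails inside our segments. Freydenberger and Kötzing [4] learn descriptive expressions in which each symbol occurs at most once. Theorem 2 places no bound on the number of occurrences.

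**Pattern Avoidance** Nicolas and Rivals [8] proved hardness of avoiding a sliding spaced seed with a limited number of mismatches. Our gaps are similar in spirit, but our pattern has variable length and the string is unconstrained. We reduce from clique in circulant graphs, whose hardness is due to Codenotti, Gerace and Vigna [2].

## 5 Conclusion

Even when a refinement of a PAE is known to be safe, it is NP-complete to tell whether it improves precision. The obstacle is long alternation between two tags. When alternation is bounded, comparison and the learning of a most precise PAE both take polynomial time.

We have not settled whether a most precise PAE can be learned in polynomial time when alternation is unbounded. Theorem 4 does not exclude this, since a learner might reach such a PAE without knowing which of its steps were strict.

## Appendix

## A Proof of Theorem 4

By Lemma 3, inequivalent PAEs are separated by a string of polynomial length. This gives the upper bounds. It remains to prove hardness.

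### A.1 Token Strings

A *token* is a positive integer. A token string $x=x_0\cdots x_{l-1}$ stands for the language

$$\langle x\rangle=a^{x_0}b^+\cdots a^{x_{l-1}}b^+ .$$

For a set $X$ of token strings, let $\langle X\rangle$ be the union of these languages. Distinct token strings give disjoint nonempty languages, so $\langle X\rangle\subseteq\langle Y\rangle$ iff $X\subseteq Y$. Also $\langle XY\rangle=\langle X\rangle\langle Y\rangle$. We use the following sets.

| $X$ | Token strings in $X$ | PAE for $\langle X\rangle$ |
|---|---|---|
| $\mathsf W_{i,j}$ | length in $[i,j]$ | $(a^+b^+)^{i-1}a^+(b^*a^*)^{j-i}b^+$, if $i\ge1$ |
| $\mathsf D_{\mu,m}$, $m\ge\mu$ | sum $\ge\mu$ and length $\le m$ | $a^+(b^*a^+)^{\mu-1}(b^*a^*)^{m-\mu}b^+$ |
| $\mathsf G_\mu$ | sum $\ge\mu$, but $<\mu$ without the last token | $(ab^*)^{\mu-1}a^+b^+$ |
| $\mathsf H_\mu$ | sum $\ge\mu$, but $<\mu$ without the first token | $a^+(b^*a)^{\mu-1}b^+$ |

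For $\mathsf D_{\mu,m}$, a string with at least $\mu$ runs of $a$ is parsed with one run per block. A string with fewer runs is parsed by cutting its runs of $a$ into exactly $\mu$ nonempty pieces. The PAE for $\mathsf G_\mu$ says that the $\mu$-th $a$ lies in the last run of $a$, and $\mathsf H_\mu$ is symmetric. Likewise $\langle\mathsf G_\mu\mathsf W_{0,j}\rangle$ is the language of $(ab^*)^{\mu-1}a^+(b^*a^*)^jb^+$.

In an infinite token sequence $y=y_0y_1\cdots$, a *match* of $X$ is a pair of offsets $(u,v)$ with $y_u\cdots y_{v-1}\in X$. It *starts* at $u$. A *$w$-gap* of $X$ is a set of $w+1$ consecutive offsets, in some infinite sequence, at none of which a match of $X$ starts.

**Lemma 4 (Uncrossing)** *Let $P$ be a product of sets of the forms $\mathsf W$, $\mathsf G$ and $\mathsf H$. In any sequence, the coordinatewise minimum and maximum of two matches of $P$ are matches of $P$.*

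*Proof.* For $\mathsf G_\mu$ the end of a match is a nondecreasing function of its start. For $\mathsf H_\mu$ the start is a nondecreasing function of the end. In both cases any two matches are comparable coordinatewise. For $\mathsf W_{i,j}$, the lengths of the minimum and the maximum lie between the lengths of the two given matches. For a product, take minima or maxima at all factor boundaries. $\square$

### A.2 From Cliques to Gaps

An instance of *circulant clique* consists of integers $N$ and $q\ge2$ in unary and a set $C=-C\subseteq\mathbb Z_N\setminus\{0\}$. It asks for $q$ residues whose pairwise differences all lie in $C$. We include a proof of the following known fact for completeness.

**Lemma 5 ([2])** *Circulant clique is NP-hard.*

*Proof.* Let $\Gamma$ be a graph on $[1,V]$. Put $M=3V^2+1$, $\phi(v)=v+Mv^2+M^2v^3$ and $N=3\phi(V)+1$. A sum of three labels $\phi(v)$, even modulo $N$, determines the first three power sums of the vertices, and hence their multiset. Let $C$ consist of the residues $\pm(\phi(s)-\phi(t))$ for the edges $st$ of $\Gamma$. The labels of a $q$-clique of $\Gamma$ form a solution.

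Conversely, translate a solution to $\{0,z_1,\dots,z_{q-1}\}$ and write $z_i=\phi(s_i)-\phi(t_i)$ with $s_it_i$ an edge. For $i\ne j$ we have $z_i-z_j=\phi(s)-\phi(t)$ for some edge $st$. So $\{s_i,t_j,t\}=\{t_i,s_j,s\}$ as multisets. Since $\Gamma$ has no loops, either $s_i=s_j$ and $t_it_j$ is an edge, or $t_i=t_j$ and $s_is_j$ is an edge.

If the first alternative held for $\{i,j\}$ and the second for $\{i,l\}$, neither could hold for $\{j,l\}$. So the same alternative holds for all pairs. The shared endpoint and the $q-1$ other endpoints form a $q$-clique of $\Gamma$. $\square$

Given an instance $(N,q,C)$, define

$$Q=q^2N,\qquad T=8Q,\qquad k=T-1,\qquad \nu=T+N-1,\qquad w=q\nu .$$

Note that $N$ divides $T$ and that $k<w$. List the *forbidden differences*

$$\Delta=\{\,mT+e : 1\le m<q,\ \ 0\le e<qN,\ \ e\bmod N\notin C\,\}$$

as $\delta_1,\delta_2,\dots$. There are at most $Q$ of them. For $1\le j\le k$ put

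$$d_j=\begin{cases}\delta_r+j,&\text{if } j=Q+2r \text{ with } 1\le r\le|\Delta|,\\ 3w,&\text{otherwise.}\end{cases}$$

Call the indices of the first kind *special*. They lie in $[Q+2,3Q]$ and no two are adjacent. Let $\lambda_j=d_1+\dots+d_{j-1}$ and $\Lambda=d_1+\dots+d_k$. The pattern is

$$P=(\mathsf G_2\mathsf W_{d_1-1,d_1-1})\cdots(\mathsf G_2\mathsf W_{d_k-1,d_k-1})\ \mathsf W_{1,k}\ \mathsf H_\nu .$$

The size of its PAE and the lengths of its token strings are polynomial in $qN$.

**Lemma 6** *$P$ has a $w$-gap iff $(N,q,C)$ has a solution.*

*Proof.* Fix an infinite sequence $y$. The $j$-th parenthesized stage of $P$ leads from offset $i$ to $i+d_j$ if $y_i\ge2$, and to $i+d_j+1$ if $y_i=1$. This map is nondecreasing. So the composition $f$ of the $k$ stages is nondecreasing, and

$$u+\Lambda\ \le\ f(u)\ \le\ u+\Lambda+k. \tag{1}$$

Let $B$ be the set of starts of matches of $\mathsf H_\nu$. A match of $P$ starts at $u$ iff $[f(u)+1,f(u)+k]$ meets $B$. Every interval $[i,i+\nu-1]$ meets $B$: take the largest $i'$ with $y_{i'}+\dots+y_{i+\nu-1}\ge\nu$.

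By (1), $f(u+1)-f(u)\le k+1$. Call $u$ a *split* if equality holds. This happens iff every stage takes its shorter step when we begin at $u$, and its longer step when we begin at $u+1$. Explicitly, $u$ is a split iff

$$y_{u+\lambda_j}\ge2\quad\text{and}\quad y_{u+\lambda_j+j}=1\qquad\text{for all } j\in[1,k]. \tag{2}$$

*A gap yields a solution.* Suppose no match of $P$ starts in $[o,o+w]$. We claim that any $\nu$ consecutive offsets $u,\dots,u+\nu-1$ in $[o,o+w-1]$ include a split. Otherwise the intervals $[f(v)+1,f(v)+k]$ for $v\in[u,u+\nu]$ together cover $[f(u)+1,f(u+\nu)+k]$. By (1) this interval has at least $\nu$ elements. It therefore meets $B$, which contradicts the absence of matches.

Since $w=q\nu$, there are $q$ successive splits with consecutive distances at most $\nu$. Let $v<u$ be any two of them.

- If $u-v=j\in[1,k]$, then $u+\lambda_j=v+\lambda_j+j$, contradicting (2). Hence $u-v\ge T$.
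- If $u-v=\delta_r$, put $j=Q+2r$. Then $v+\lambda_{j+1}=u+\lambda_j+j$, contradicting (2). Hence $u-v\notin\Delta$.

Consecutive distances thus lie in $[T,T+N-1]$. So $u-v=mT+e$ with $1\le m<q$ and $0\le e<qN$. As $u-v\notin\Delta$ and $N$ divides $T$, the residue of $u-v$ lies in $C$. The residues of the $q$ splits form a solution.

*A solution yields a gap.* Let $z_0=0,z_1,\dots,z_{q-1}$ be a solution. Put $u_0=0$, and let $u_{i+1}$ be the integer in $[u_i+T,u_i+\nu]$ that is congruent to $z_{(i+1)\bmod q}$ modulo $N$. Stop at the first term exceeding $w$. The set $U$ of all terms lies in $[0,2w]$, and it has the following property.

(∗) Every positive difference of two members of $U$ that is less than $qT$ equals $mT+e$ with $1\le m<q$, $0\le e<qN$ and $e\bmod N\in C$.

Indeed, such members are fewer than $q$ terms apart, so they correspond to distinct residues of the solution.

We show that (2) can hold for all members of $U$ simultaneously. A conflict would be an equation

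$$u+\lambda_i=v+\lambda_j+j\qquad\text{with } u,v\in U \text{ and } i,j\in[1,k].$$

It implies $|\lambda_i-\lambda_j|\le2w+k<3w$. So either $i=j$, or $\{i,j\}=\{l,l+1\}$ for a special index $l=Q+2r$.

- If $i=j$, then $u-v=j\in[1,T-1]$, contradicting (∗).
- If $i=l+1$ and $j=l$, then $v-u=\delta_r<qT$, contradicting (∗).
- If $i=l$ and $j=l+1$, write $\delta_r=mT+e$ as in the definition of $\Delta$. Then $u-v=mT+(e+2l+1)$, where $2Q<e+2l+1\le7Q<T$. This difference is less than $qT$ and its remainder modulo $T$ exceeds $qN$, contradicting (∗).

All offsets constrained by (2) are at most $2w+\lambda_k+k$. This is less than $\Lambda$, because $d_k=3w$. Choose the tokens at offsets below $\Lambda$ so that every member of $U$ is a split. Put the token $\nu$ at each offset $\beta_i=u_i+\Lambda+T$, and the token $1$ at all other offsets from $\Lambda$ on.

No offset strictly between $\beta_i$ and $\beta_{i+1}$ lies in $B$. To see this, consider a token string starting there. If it stops before offset $\beta_{i+1}$, its sum is at most $\nu-1$. Otherwise it contains the token $\nu$ after its first token. In neither case does it belong to $\mathsf H_\nu$.

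For $v\in[u_i+1,u_{i+1}]$, monotonicity gives

$$\beta_i=f(u_i+1)\ \le\ f(v)\ \le\ f(u_{i+1})=\beta_{i+1}-k-1 .$$

So $[f(v)+1,f(v)+k]$ lies strictly between $\beta_i$ and $\beta_{i+1}$, and no match of $P$ starts at $v$. These offsets $v$ include all of $[1,w+1]$. $\square$

### A.3 From Gaps to Gains in Precision

Let $p$ be the largest length of a token string in $P$. Put $\mu=w+p+1$ and $R=2(\mu+p)$, and define

$$K=\mathsf D_{\mu,\mu}\,\mathsf G_\mu\,\mathsf W_{0,\mu+w},\qquad\qquad K'=\mathsf W_{0,\mu}\,\mathsf G_\mu\,\mathsf D_{\mu,\mu+w},$$

$$X=K\,P\,\mathsf W_{1,R},\qquad\qquad X'=K'\,P\,\mathsf W_{1,R}.$$

In a given infinite sequence $y$, let $g(i)$ be the least $j$ with $y_i+\dots+y_{j-1}\ge\mu$. The function $g$ is nondecreasing, and $i<g(i)\le i+\mu$. A pair $(i,j)$ is a match of $\mathsf G_\mu$ iff $j=g(i)$. It is a match of $\mathsf D_{\mu,m}$ iff $g(i)\le j\le i+m$.

Say that a set *reaches* $n$ if $(0,n)$ is one of its matches. Then

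$$K\text{ reaches }n\iff g(i)\le n\le g(i)+\mu+w\ \text{ for some } i\in[g(0),\mu], \tag{3}$$

$$K'\text{ reaches }n\iff g(g(i))\le n\le g(i)+\mu+w\ \text{ for some } i\in[0,\mu]. \tag{4}$$

**Lemma 7** *We have $K'\subseteq K$. Moreover, if $K$ reaches $n$ and $K'$ does not, then $K'$ reaches $w+1$ consecutive offsets in $[n-\mu,n-1]$ and $w+1$ consecutive offsets in $[n+1,n+\mu]$.*

*Proof.* Suppose $i$ witnesses (4), and let $i'=\max(i,g(0))$. Then $i'\in[g(0),\mu]$ and $i\le i'\le g(i)$. Hence $g(i)\le g(i')\le g(g(i))$, so $i'$ witnesses (3). Every token string is a prefix of an infinite sequence, so $K'\subseteq K$.

Now suppose that only $K$ reaches $n$. By (3), $n\ge g(g(0))$, and there is a least $i\in[0,\mu]$ with $n\le g(i)+\mu+w$. Since (4) fails, $n<g(g(i))$, and so $i\ge1$. Therefore

$$g(i-1)+\mu+w\ <\ n\ <\ g(g(i))\ \le\ g(i)+\mu .$$

By (4), $K'$ reaches every offset in the intervals

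$$I^-=g(i-1)+\mu+[0,w]\qquad\text{and}\qquad I^+=g(i)+\mu+[0,w].$$

The first lies below $n$ and the second above $n$. They are translates of each other by $g(i)-g(i-1)\le\mu$, so both lie within distance $\mu$ of $n$. $\square$

**Lemma 8** *We have $X'\subseteq X$, and the inclusion is strict iff $P$ has a $w$-gap.*

*Proof.* The inclusion follows from Lemma 7.

*No gap implies equality.* Let $x\in X$, and extend it arbitrarily to an infinite sequence. There is a match $(n,n')$ of $P$ such that $K$ reaches $n$ and $\tau=|x|-n'$ lies in $[1,R]$. If $K'$ reaches $n$, then $x\in X'$. Otherwise Lemma 7 applies. Since $P$ has no $w$-gap, matches of $P$ start in both intervals of that lemma.

- If $\tau\le\mu+p$, take a match $(s,s')$ starting in the lower interval. By Lemma 4 we may assume $s'\le n'$. Also $s'\ge n-\mu\ge n'-p-\mu$. So $|x|-s'\in[\tau,\tau+\mu+p]\subseteq[1,R]$.
- If $\tau>\mu+p$, take a match $(s,s')$ starting in the upper interval. By Lemma 4 we may assume $s'\ge n'$. Also $s'\le n+\mu+p\le n'+\mu+p$. So $|x|-s'\in[\tau-\mu-p,\tau]\subseteq[1,R]$.

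In both cases $K'$ reaches $s$, the new match lies within $x$, and the rest of $x$ is in $\mathsf W_{1,R}$. Hence $x\in X'$.

*A gap implies strictness.* Take a sequence with a $w$-gap and prepend a token string of $P$. Then discard everything before the last start of a match that precedes the gap. The resulting sequence $z$ has a match $(0,\pi)$ of $P$, with $\pi\ge1$, and no match starting in $[1,w+1]$. Consider the token string

$$x=\underbrace{1\cdots1}_{\mu-1}\ \ \mu\ \ \underbrace{1\cdots1}_{2\mu-1}\ \ z_0z_1\cdots z_{\pi+R-1},$$

extended by the rest of $z$. The token $z_0$ is at offset $3\mu-1$. We have $g(i)=\mu$ for $i<\mu$, $g(\mu)=2\mu$ and $g(2\mu)=3\mu$.

By (3) with $i=\mu$, $K$ reaches $3\mu-1$. So $x\in X$. By (4), $K'$ reaches exactly the offsets in

$$[2\mu,\,2\mu+w]\ \cup\ [3\mu,\,3\mu+w].$$

No match of $P$ starts in the second interval, by the choice of $z$. A string of $X'$ whose $K'$ part ends in the first interval has length at most $2\mu+w+p+R=3\mu-1+R$. This is less than $|x|=3\mu-1+\pi+R$. Hence $x\notin X'$. $\square$

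### A.4 Completing the Reduction

Let $E$ and $F$ be the PAEs for $\langle\mathsf W_{1,1}X\rangle$ and $\langle\mathsf W_{1,1}X'\rangle$. They are assembled from the expressions in Section A.1, treating $\mathsf G_\mu\mathsf W_{0,\mu+w}$ as one piece and using $\mathsf W_{1,1}\mathsf W_{0,\mu}=\mathsf W_{1,\mu+1}$. Both can be written out in time polynomial in $qN$.

By Lemma 8, $\mathcal L(F)\subseteq\mathcal L(E)$ always holds. By Lemmas 6 and 8, the inclusion is strict iff $(N,q,C)$ has a solution. Lemma 5 then gives hardness.

It remains to check the restrictions in the theorem. Every block of $E$ and $F$ has the form $c$, $c^*$ or $cc^*$, and every $b$-block contains a star. In both expressions, the $a$-blocks before $P$ are $\mu+1$ blocks with a star, then $\mu-1$ blocks $a$, then $\mu+w+1$ blocks with a star. From $P$ on, the expressions are identical. So they have the same profile.

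Take their common full string in which every block with a star has length $3$. Deleting or unstarring a starred factor either leaves fewer blocks than this string has runs, or fixes the length of the affected block at $1$ or $2$. In each case the string is rejected. Thus $E$ and $F$ are both nonredundant covers of this string. $\square$
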